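# A Short Proof of the Corrected Knot Criterion for Defendability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jamroga, Melissen and Schnoor characterize the nontrivial objectives that the grand coalition can defend under pure Nash equilibrium in a finite game frame whose outcomes are strategy profiles. Their criterion uses deviation closure and strategic knots. We observe that, as printed, it is sufficient but not necessary, because a knot may loop through the choices of a single agent. We discard such knots and give a short, self-contained proof of the resulting equivalence, for any finite numbers of agents and strategies. The harder direction reduces to one explicit formula for the utilities. Finally, we show that the published extension to non-injective frames fails, and that defendability in such frames, given as tables, is coNP-complete.

## 1 Introduction

The designer of a protocol rarely knows the utilities of the participants, but may know that they favor its objective. The objective is *defendable* if this knowledge suffices to guarantee it under rational play. The main characterization of Jamroga, Melissen and Schnoor [7, Theorem 4.4] concerns finite frames, nontrivial objectives and pure Nash equilibrium, with utilities assigned to strategy profiles. It states that the grand coalition defends an objective exactly when every profile is at most one deviation away from the objective, and some profile of the objective lies in no strategic knot.

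This statement needs a correction: with the definition of knots printed in [7], its "only if" direction is false (Example 3.2). Knots are meant to describe endless sequences of profitable deviations. However, the definition admits loops in which only one agent moves, and that agent cannot gain at every step. We call the remaining knots *proper*.

Our contributions are as follows. First, in Section 3.2, we prove the characterization for proper knots, with no additional assumption on the frame or the objective. This includes the "if" direction as printed. Secondly, in Section 3.3, we derive the corresponding criterion for optimal Nash equilibria. Lastly, in Section 4, we explain why the criterion does not extend to frames in which several profiles share an outcome. The proof of the main theorem lies entirely in Section 3.2 and uses no outside results.

The only difficulty is that knots overlap, so they can make contradictory demands on the utilities. We avoid it by numbering the knots and letting each profile follow the last knot that contains it. This requires no induction, no decomposition into components, and no analysis of how knots intersect.

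### 1.1 Related Work

Defendability, deviation closure and strategic knots are due to Jamroga, Melissen and Schnoor [6, 7]. So is the idea that closure excludes bad equilibria while knots obstruct good ones. The extended abstract [7] refers to [6] for proofs. We did not have access to the text of [6], so we cannot compare the arguments line by line, and our counterexamples concern the statements in [7]. We know of no later proof or correction.

Following profitable deviations until they stop or cycle is a standard argument; see Monderer and Shapley [8] and the survey of Biggar and Shames [1]. Resolving overlaps by a fixed priority is borrowed from games on graphs, where it merges positional winning strategies into a uniform one (see, e.g., [9]). Lemma 3.3 is also analogous to the fact that a finite graph has a sink-free orientation iff none of its components is a tree (cf. [2]).

For frames with repeated outcomes, the existence of equilibria under all utilities is known as Nash-solvability, and was characterized for two players by Gurvich [5]. Conitzer [3] encodes satisfiability in unknown preferences to prove hardness for a different equilibrium problem. According to [7], the complexity of defendability is also studied in [6], and we make no priority claim for Theorem 4.3.

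## 2 Games and Objectives

We use the model of [7]. A *finite game frame* $\Gamma=(N,\Sigma)$ consists of a finite nonempty set $N$ of agents and a product $\Sigma=\prod_{i\in N}\Sigma_i$ of finite nonempty strategy sets. We write $s\to_i t$ if the profiles $s$ and $t$ differ in the strategy of agent $i$ and nowhere else. We call this a *step by $i$*.

A *utility profile* $u$ gives each agent a function $u_i:\Sigma\to\mathbb R$. A step $s\to_i t$ is *profitable* if $u_i(t)>u_i(s)$. A *Nash equilibrium* is a profile from which no step is profitable, and $\mathrm{NE}(\Gamma,u)$ is the set of these profiles. All strategies in this paper are pure.

**Definition 2.1.** An *objective* is a set $\gamma\subseteq\Sigma$. It is *nontrivial* if $\emptyset\ne\gamma\ne\Sigma$. Its *deviation closure* $Cl(\gamma)$ consists of $\gamma$ and all profiles that have a step into $\gamma$. A utility profile $u$ is *supporting* if $u_i(s)>u_i(t)$ for all $i\in N$, $s\in\gamma$ and $t\notin\gamma$.

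**Definition 2.2.** The grand coalition *defends* a nontrivial objective $\gamma$ under a solution concept $SC$, written $\Gamma\models_{SC}[N]\gamma$, if every supporting $u$ satisfies
$$\emptyset\ne SC(\Gamma,u)\subseteq\gamma .$$

This agrees with [7], where an empty solution set is accepted only for $\gamma=\Sigma$.

## 3 Characterizing Defendability by Proper Knots

In this section, we first settle which knots matter, and then prove the characterization.

### 3.1 Strategic Knots

**Definition 3.1.** A *strategic knot* in $\gamma$ consists of distinct profiles $s^1,\dots,s^k\in\gamma$ together with steps
$$s^1\to s^2\to\dots\to s^k\to s^j\qquad\text{for some } j<k .$$
Its *loop* is the part $s^j\to\dots\to s^k\to s^j$. The knot is *proper* if at least two different agents make steps in its loop.

Apart from properness, this is Definition 4.3 of [7], with the witnessing steps kept as part of the knot. Each profile of a knot has exactly one outgoing step in it. Following these steps from any profile of the knot eventually takes us around the whole loop.

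Without properness, the characterization fails.

**Example 3.2.** Take two agents with strategies $\{1,2,3\}$ each, and let $\gamma=\{(1,1),(1,2),(1,3)\}$. Let $u$ be supporting. No profile outside $\gamma$ is an equilibrium, because the first agent gains by switching to strategy $1$. A profile of $\gamma$ that is best for the second agent is an equilibrium, because every step by the first agent leaves $\gamma$. Hence $\Gamma\models_{\mathrm{NE}}[N]\gamma$. Yet all of $\gamma$ lies in the knot
$$(1,1)\to_2(1,2)\to_2(1,3)\to_2(1,1).$$
This contradicts Theorem 4.4 of [7] as printed, even if loops of length two are disallowed.

### 3.2 Nash Equilibria

**Lemma 3.3.** *Let $\gamma$ be a nontrivial objective in a finite game frame. Some supporting utility profile has no Nash equilibrium in $\gamma$ iff every profile of $\gamma$ belongs to a proper knot in $\gamma$.*

*Proof.* ($\Rightarrow$) Fix such a utility profile. Start at any $s\in\gamma$, and repeatedly let an agent who has a profitable step switch to a best response. Profitable steps cannot leave $\gamma$, and $\gamma$ contains no equilibrium, so we can always continue. At the first repetition of a profile, we have traced a knot containing $s$. Its loop has at least two steps, and an agent who has just played a best response cannot make the next step. So the knot is proper.

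($\Leftarrow$) Let $K_1,\dots,K_m$ be proper knots in $\gamma$ that cover $\gamma$. For $s\in\gamma$, let $r(s)$ be the largest index of a knot containing $s$. Follow $K_{r(s)}$ from $s$, and let $d_i(s)\ge0$ be the number of steps that $i$ makes before any other agent moves. This number is finite because the knot is proper. Define
$$
u_i(s)=\begin{cases} r(s)+2^{-d_i(s)} & \text{if } s\in\gamma,\\ 0 & \text{otherwise.}\end{cases}\tag{1}
$$
These utilities are positive on $\gamma$, so $u$ is supporting.

Take any $s\in\gamma$, and let $s\to_i t$ be its outgoing step in $K_{r(s)}$. Since $t$ lies in that knot, $r(t)\ge r(s)$.

- If $r(t)>r(s)$, then $u_i(t)>r(t)\ge r(s)+1\ge u_i(s)$.
- If $r(t)=r(s)$, then $d_i(t)=d_i(s)-1$, so again $u_i(t)>u_i(s)$.

Hence $s$ is not an equilibrium. ∎

The main result now follows.

**Theorem 3.4.** *Let $\gamma$ be a nontrivial objective in a finite game frame $\Gamma$. Then $\Gamma\models_{\mathrm{NE}}[N]\gamma$ iff $Cl(\gamma)=\Sigma$ and some profile of $\gamma$ belongs to no proper knot in $\gamma$.*

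*Proof.* Defendability is the conjunction of two conditions:

(a) no supporting $u$ has an equilibrium outside $\gamma$;

(b) every supporting $u$ has an equilibrium inside $\gamma$.

If $Cl(\gamma)=\Sigma$, then each profile outside $\gamma$ has a step into $\gamma$. That step is profitable for every supporting $u$, so (a) holds. If some profile $s$ lies outside $Cl(\gamma)$, give every agent utility $1$ on $\gamma$ and $0$ elsewhere. Then $s$ is an equilibrium, so (a) fails. Finally, by Lemma 3.3, (b) holds iff some profile of $\gamma$ belongs to no proper knot in $\gamma$. ∎

**Remark 3.5.** Theorem 3.4 relates to the printed statement as follows.

1. A profile that lies in no knot lies in no proper knot. So the printed "if" direction is a special case.
2. A knot is proper exactly when some supporting utility profile makes all its steps profitable. For a proper knot, number it last in a list of all proper knots, use (1) on the profiles they cover, and give utility $1$ on the rest of $\gamma$ and $0$ outside $\gamma$. For an improper knot, one agent's utility would have to increase strictly around the loop. Thus proper knots are precisely those that fit the informal explanation following Definition 4.3 in [7].
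3. Section 6 of [7] treats loops as graph cycles, which have at least three profiles. On that reading, all knots are proper whenever no three profiles of $\gamma$ differ only in one agent's strategy. In that case, which includes all frames with two strategies per agent, Theorem 3.4 is the original statement.

### 3.3 Optimal Equilibria

An equilibrium is *optimal* if no other equilibrium is strictly better for every agent. Let $\mathrm{OptNE}$ denote this solution concept. The same lemma yields the corrected form of [7, Theorem 4.5].

**Corollary 3.6.** *Let $\gamma$ be a nontrivial objective in a finite game frame $\Gamma$. Then $\Gamma\models_{\mathrm{OptNE}}[N]\gamma$ iff some profile of $\gamma$ belongs to no proper knot in $\gamma$.*

*Proof.* Let $u$ be supporting, and suppose that $\gamma$ contains an equilibrium. Every agent strictly prefers it to all profiles outside $\gamma$, so all optimal equilibria lie in $\gamma$. An optimal equilibrium exists: take an equilibrium that is best for one fixed agent. Thus $\emptyset\ne\mathrm{OptNE}(\Gamma,u)\subseteq\gamma$. Conversely, this last condition implies that $\gamma$ contains an equilibrium. Now apply Lemma 3.3. ∎

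## 4 Deviation Graphs and Non-Injective Games

A more general frame also has a set $\Omega$ of outcomes and a surjection $o:\Sigma\to\Omega$. Utilities and objectives are then defined on $\Omega$. The *deviation graph* $Dev(\Gamma)$ of [7] joins two outcomes if they arise from profiles one step apart, and $Dev_\gamma(\Gamma)$ is its subgraph induced by $\gamma$. For bijective $o$ we recover the model of Section 2, and each edge belongs to a unique agent.

**Corollary 4.1.** *Let $\Gamma$ be finite, $o$ bijective and $\gamma$ nontrivial. Then $\Gamma\models_{\mathrm{NE}}[N]\gamma$ iff every outcome outside $\gamma$ has a neighbor in $\gamma$, and some component of $Dev_\gamma(\Gamma)$ has no cycle involving two or more agents.*

*Proof.* The first condition says that $Cl(\gamma)=\Sigma$. If $s$ lies in a proper knot, then the loop of that knot is a cycle in the component of $s$ and involves at least two agents. Conversely, suppose that the component of $s$ has such a cycle. A shortest path from $s$ to the cycle, followed by one round of the cycle, is a proper knot containing $s$. Apply Theorem 3.4. ∎

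Theorem 6.3 of [7] asserts a similar equivalence for arbitrary $o$, asking for a component with no cycles at all. Example 3.2 refutes its "only if" direction, since $Dev_\gamma(\Gamma)$ is a triangle there. For non-injective $o$, the "if" direction fails too.

**Example 4.2.** The naive contract-signing protocol of [7, Figure 1] has the following frame.

| Alice \ Bob | stop | sign |
|---|---|---|
| **stop** | $\omega_0$ | $\omega_0$ |
| **sign** | $\omega_1$ | $\omega_2$ |

Let $\gamma=\{\omega_2\}$. Both other outcomes are adjacent to $\omega_2$, and $Dev_\gamma(\Gamma)$ is a single vertex without edges. So the conditions of [7, Theorem 6.3] hold. Now give both agents utility $1$ at $\omega_2$ and $0$ elsewhere. Then (stop, stop) is an equilibrium, so $\gamma$ is not defended.

Unless P = NP, no criterion testable in polynomial time can repair this.

**Theorem 4.3.** *Given a finite frame with $o$ listed as a table, and a nontrivial objective $\gamma\subseteq\Omega$, deciding whether $\Gamma\models_{\mathrm{NE}}[N]\gamma$ is coNP-complete. This holds even for two agents.*

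*Proof.* Only the order of each agent's utilities matters. Hence nondefendability has a witness $u$ with values in $\{1,\dots,|\Omega|\}$, which can be checked in polynomial time.

For hardness, we use the NP-completeness of CNF satisfiability [4]. Let $\varphi$ have at least one clause, and no empty or tautological clause. We may assume that each variable occurs with both signs and that some clause omits some variable. To arrange this, take fresh variables $y,z$, and add the clauses $y\vee\neg z$ and $\neg y\vee z$, as well as $x\vee y$ and $\neg x\vee y$ for each old variable $x$. Setting $y$ and $z$ to true satisfies all the new clauses.

Alice chooses a clause and Bob chooses a variable. The outcome is the literal of that variable in that clause, or $\bot$ if there is none. Let $\gamma$ be the set of all literals, which is nontrivial. Under supporting utilities, Bob always has a profitable step away from $\bot$. So $\gamma$ is not defended iff some supporting $u$ has no equilibrium. We show that this happens iff $\varphi$ is satisfiable.

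Given a satisfying assignment, give (Alice, Bob) the utilities $(1,2)$ at true literals, $(2,1)$ at false literals, and $(0,0)$ at $\bot$. At a false literal, Bob gains by moving to a true literal of the same clause. At a true literal, Alice gains by moving to a clause containing its negation. So there is no equilibrium.

Conversely, let $u$ be supporting and have no equilibrium. Make $x$ true iff $u_A(x)<u_A(\neg x)$, where $u_A$ is Alice's utility. For any clause $C$, a best response of Bob yields a literal $\ell\in C$. Alice must have a profitable step from that profile. She can reach only the outcomes $\ell$, $\neg\ell$ and $\bot$, so $u_A(\ell)<u_A(\neg\ell)$. Thus $\ell$ is true and $C$ is satisfied. ∎

## 5 Conclusions

For nontrivial objectives in finite bijective frames, the knot criterion of Jamroga, Melissen and Schnoor is exact once single-agent loops are discarded. Best responses produce the knots, and formula (1) turns any cover by proper knots back into utilities. The formula depends on the freedom to assign utilities to each profile separately. When profiles share outcomes, that freedom is lost and the decision problem is coNP-complete.
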